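# Downdating Katz communicability within a logarithmic factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The downdating problem asks for $k$ edges whose removal causes the smallest drop in the total communicability of a network. We study it for Katz centrality on connected, simple, undirected graphs with $n$ nodes, with or without the requirement that the graph stay connected. We give a deterministic polynomial-time algorithm that finds one removal order whose first $k$ edges lose $O(\log n)$ times the least possible amount, for every feasible $k$. The bound is uniform in the damping parameter $\alpha<1/\rho$, where $\rho$ is the spectral radius. The existing rule, which removes the edges with the smallest product of Katz scores, is shown to be within a factor $2/(1-\alpha\rho)$ of optimal, and to be off by $\Omega(\sqrt n)$ on some instances. Under the Small Set Expansion Hypothesis, no constant factor is achievable uniformly in $\alpha$, and for each fixed rational $\alpha\rho$ the guarantee of that rule is within a factor four of the best possible.

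## 1 Motivation

Total communicability [4] is a weighted count of all the walks in a network. When links must be given up, for instance because they are expensive to maintain, one would like to preserve as much of it as possible. Arrigo and Benzi [1] formulated this as the *downdating problem*: remove $k$ edges, without disconnecting the network, so that total communicability drops as little as possible. They worked with the matrix exponential and proposed heuristics that rank an edge by the product of the centralities of its endpoints. Related network design problems are treated in [9].

Arrigo, Bertaccini and Filippo [2] described the walks that are lost when edges or nodes are removed. From this they bounded the drop in Katz communicability caused by one edge, and observed that their bound supports the product rule. A bound for one edge leaves the downdating problem open, because different edges can carry the same walks. A group of edges may be cheap to remove even though each of them is expensive.

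To our knowledge, the only previous guarantees for general $k$ come from the theory of submodular functions. The construction in [5], followed by a minimum-weight basis computation, gives a factor $O(\sqrt m\log m)$ on a graph with $m$ edges. For monotone submodular functions given by a value oracle, this is optimal up to logarithmic factors [13].

In this paper we obtain a factor $O(\log n)$ for Katz communicability. Exactly $k$ edges are removed, connectivity is preserved if required, and the factor does not deteriorate as $\alpha$ approaches $1/\rho$. We also determine how well the product rule performs, and we prove a conditional lower bound for all efficient algorithms.

Our starting point is that lost walks can be measured by an electrical capacity. This relates downdating to small set expansion. The closest earlier technique is the semidefinite relaxation of the spectral profile by Raghavendra, Steurer and Tetali [12], with its Gaussian rounding; see also [3]. Those methods constrain the size of the support of a function and meet the size constraint only approximately. Here the relevant potential may spread over far more nodes than the set we are looking for. We therefore constrain the *capacity* of each cluster of correlated nodes instead.

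### 1.1 Background and notation

Let $G=(V,E)$ be a simple undirected graph with $n\ge2$ nodes, $m$ edges and adjacency matrix $A$. Let $\rho$ be the spectral radius of $A$ and let $0<\alpha<1/\rho$. The vector of Katz centralities [7] is
$$\mathbf x=(I-\alpha A)^{-1}\mathbf 1=\sum_{r\ge0}\alpha^rA^r\mathbf 1 .$$
If a walk of length $r\geq 0$ has weight $\alpha^r$, then $\mathbf 1^T\mathbf x$ is the total weight of all walks. Total communicability is $\mathbf 1^T\mathbf x/n$.

For $\mathcal E\subseteq E$, let $\mathbf x^{\mathcal E}$ be the Katz vector of $G-\mathcal E$, with the same $\alpha$. The *loss* of $\mathcal E$ is
$$\ell(\mathcal E)=\mathbf 1^T(\mathbf x-\mathbf x^{\mathcal E}).$$
It is the total weight of the walks that use an edge of $\mathcal E$ [2, Theorem 4.1]. Hence $\ell$ is monotone and subadditive, and the loss of a given edge set is no larger in a subgraph of $G$ than in $G$.

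For weights $\mu$ on nodes or edges, $\mu(S)$ denotes their sum over $S$. We write $a_+=\max\{a,0\}$.

### 1.2 Problem setting and outline

The input graph is connected. In the *free* version of the problem every edge set is *admissible*. In the *connected* version, $\mathcal E$ is admissible if $G-\mathcal E$ is connected. The admissible sets form a matroid, of rank $m$ and $m-n+1$ respectively. In particular, an admissible set can be extended by some edge of any larger admissible set. Put
$$\mathrm{OPT}_k=\min\{\ell(\mathcal E):\ \mathcal E\text{ admissible},\ |\mathcal E|=k\}.$$
In algorithmic statements $\alpha$ is rational, and polynomial time refers to $n$ and the bit length of the numerical input.

**Theorem 1.1.** *For either version there is a deterministic polynomial-time algorithm which, given a connected simple graph and a rational $\alpha\in(0,1/\rho)$, lists the edges $e_1,\dots,e_r$ of an admissible set of maximum size so that*
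$$\ell(\{e_1,\dots,e_k\})\le C\log n\cdot \mathrm{OPT}_k\qquad(1\le k\le r).$$
*The constant $C$ is absolute.*

Section 2 expresses the loss as an energy. Section 3 reduces the choice of edges to a choice of nodes, and Section 4 finds the nodes. Theorem 1.1 is proved in Section 5, together with a counterpart for node removal. Section 6 contains the analysis of the product rule and the hardness result.

## 2 Lost walks as an energy

The graph need not be connected in this section. Give each edge $e=\{u,v\}$ the conductance $w_e=\alpha x_ux_v$, and define
$$Q(\mathbf h)=\mathbf h^TL\mathbf h=\sum_{v\in V}x_vh_v^2+\sum_{e=\{u,v\}\in E}w_e(h_u-h_v)^2 .$$
The Katz equations give $x_v^2=x_v+\sum_{e\ni v}w_e$. This yields the standard ground-state identity
$$Q(\mathbf h)=\mathbf z^T(I-\alpha A)\mathbf z,\qquad z_v=x_vh_v. \tag{1}$$
Applying entrywise a $c$-Lipschitz function that vanishes at $0$ multiplies $Q$ by at most $c^2$.

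### 2.1 Removing edges

**Proposition 2.1.** *For every $\mathcal E\subseteq E$,*
$$\ell(\mathcal E)=\min_{\mathbf h\in\mathbb R^n}\Big\{Q(\mathbf h)+2\sum_{e=\{u,v\}\in\mathcal E}w_e(1-h_u)(1-h_v)\Big\}. \tag{2}$$
*In particular $\ell(\mathcal E)\le2w(\mathcal E)$. The minimizer is $h_v=1-x_v^{\mathcal E}/x_v\in[0,1]$, and it satisfies*
$$\sum_vx_vh_v=\ell(\mathcal E),\qquad Q(\mathbf h)\le\ell(\mathcal E),\qquad w(\mathcal E_1)\le4\ell(\mathcal E), \tag{3}$$
*where $\mathcal E_1$ consists of the edges of $\mathcal E$ with an endpoint at which $h\le1/2$.*

*Proof.* Put $\mathbf y=\mathbf x-\mathbf z$. By (1),
$$2\,\mathbf 1^T\mathbf y-\mathbf y^T(I-\alpha A)\mathbf y=\mathbf 1^T\mathbf x-Q(\mathbf h). \tag{4}$$
Replacing $A$ by the adjacency matrix of $G-\mathcal E$ subtracts $2\alpha\sum_{\{u,v\}\in\mathcal E}y_uy_v$ from the left side. The resulting strictly concave function has maximum $\mathbf 1^T\mathbf x^{\mathcal E}$, attained at $\mathbf y=\mathbf x^{\mathcal E}$. This proves (2) and identifies the minimizer. Taking $\mathbf h=\mathbf 0$ gives $\ell(\mathcal E)\le 2w(\mathcal E)$.

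The first two relations in (3) follow because $\mathbf 0\le\mathbf x^{\mathcal E}\le\mathbf x$. For the third, an edge of $\mathcal E$ contributes to (2) a total of
$$w_e\big[(h_u-h_v)^2+2(1-h_u)(1-h_v)\big]=w_e\big[(1-h_u)^2+(1-h_v)^2\big].$$
This is at least $w_e/4$ on $\mathcal E_1$. ∎

### 2.2 Removing nodes

The *capacity* $\operatorname{cap}(\mathcal N)$ of $\mathcal N\subseteq V$ is the total weight of the walks that visit $\mathcal N$, including those of length zero. It is monotone and submodular, and it can be evaluated by solving linear systems. If every edge of $\mathcal E$ has an endpoint in $\mathcal N$, then
$$\ell(\mathcal E)\le\operatorname{cap}(\mathcal N). \tag{5}$$

**Proposition 2.2.** *We have $\operatorname{cap}(\mathcal N)=\min\{Q(\mathbf h):h=1\text{ on }\mathcal N\}$, and the minimum is attained in $[0,1]^n$. Consequently, for all $\mathbf h$ and all $t>0$,*
$$\operatorname{cap}(\{v:h_v\ge t\})\le Q(\mathbf h)/t^2. \tag{6}$$

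*Proof.* The maximum of (4) over vectors $\mathbf y$ vanishing on $\mathcal N$ is the total weight of the walks that avoid $\mathcal N$. This gives the formula. Truncation to $[0,1]$ does not increase $Q$, which gives the other two claims. ∎

## 3 From sets of edges to sets of nodes

We assign to each node an integer weight $\mu_v$, which measures how many edges can be removed there. In the free version, $\mu_v=\deg(v)$.

In the connected version we use an ear decomposition. Build $G$ from a single node by repeatedly attaching one of the following:

- a bridge of $G$, with one new endpoint;
- an *ear*, that is, a path or cycle of new edges whose two ends (equal, for a cycle) are already present and whose interior nodes are new.

This is always possible. Take an unused edge that meets the current connected subgraph. If it is a bridge, its other endpoint is new. Otherwise follow a cycle through it until the first return to the current subgraph.

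Let $\mu_v$ be the number of ear ends at $v$, counted with multiplicity.

**Lemma 3.1.** *In either version, given $\mathcal N\subseteq V$, one can find in polynomial time an admissible set of $\lceil\mu(\mathcal N)/2\rceil$ edges, each with an endpoint in $\mathcal N$.*

*Proof.* The free version is immediate. In the connected version, at least $\mu(\mathcal N)/2$ ears have an end in $\mathcal N$. Take from each of them one edge at such an end. When at most one edge per ear is removed, every new node remains joined to the earlier ones, so the graph stays connected. ∎

The next result says that a cheap set of edges has one of two explanations. Either many of its edges are cheap individually, or some node set of small capacity has large weight.

**Proposition 3.2.** *Suppose that $\mathrm{OPT}_k\le\Lambda$. In either version, at least one of the following holds:*

1. *some admissible set of $\lceil k/2\rceil$ edges has $\sum_e\ell(\{e\})\le24\Lambda$;*
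2. *some $\mathcal N\subseteq V$ has $\mu(\mathcal N)\ge k/6$ and $\operatorname{cap}(\mathcal N)\le16\Lambda$.*

*Proof.* Let $\mathcal E$ be optimal, and take $\mathbf h$ and $\mathcal E_1$ from Proposition 2.1. Put $\mathcal N=\{v:h_v>1/4\}$. By (3) and (6),
$$\operatorname{cap}(\mathcal N)\le16\Lambda,\qquad \sum_{e\in\mathcal E_1}\ell(\{e\})\le2w(\mathcal E_1)\le8\Lambda .$$
Both endpoints of each edge in $\mathcal E\setminus\mathcal E_1$ lie in $\mathcal N$. In the free version, therefore, either $|\mathcal E_1|\ge k/2$ or $\mu(\mathcal N)\ge k$, and we are done.

For the connected version, cut every ear at its interior nodes of positive weight, and call the resulting pieces *threads*. Every edge that is not a bridge lies on one thread. Each end $v$ of a thread has $\mu_v\geq1$ and is an end of at most $\mu_v+2\le3\mu_v$ threads.

An interior node of a thread meets only two thread edges and bridges attached later. The far side of each such bridge consists of nodes created later. Removing two edges of a thread would therefore separate the nodes between them from the ends of the thread. Hence $\mathcal E$ has at most one edge on each thread.

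Split $\mathcal E\setminus\mathcal E_1$ into the set $\mathcal E_2$ of edges whose thread has no end in $\mathcal N$, and the remainder $\mathcal E_3$. Then $|\mathcal E_3|\le3\mu(\mathcal N)$.

For $e\in\mathcal E_2$, let $K_e$ be the component of the induced graph $G[\mathcal N]$ that contains $e$. This component contains interior nodes of the thread of $e$, but neither end of that thread. Its other nodes lie beyond bridges attached later. So the earliest-created nodes of $K_e$ are interior nodes of that thread. Thus $K_e$ determines the thread, and hence $e$. In other words, the components $K_e$, $e\in\mathcal E_2$, are distinct.

Let $\phi=(4\mathbf h-\mathbf 1)_+$, and let $\phi^e$ agree with $\phi$ on $K_e$ and vanish elsewhere. Since $\phi^e\ge1$ at the endpoints of $e$, (5) and (6) give $\ell(\{e\})\le Q(\phi^e)$. The vector $\phi$ vanishes outside $\mathcal N$, and no edge joins two components of $G[\mathcal N]$. Therefore
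$$\sum_{e\in\mathcal E_2}\ell(\{e\})\le\sum_{e\in\mathcal E_2}Q(\phi^e)\le Q(\phi)\le16\Lambda .$$
If $|\mathcal E_1\cup\mathcal E_2|\ge k/2$, the first alternative holds. Otherwise $|\mathcal E_3|>k/2$, and the second holds. ∎

## 4 Finding a set of nodes of small capacity

This section contains the main step. We either reach a constant fraction of the target weight at a constant factor in capacity, or exceed the target twelvefold at a logarithmic factor. The second outcome will finish the algorithm, so its price is paid only once.

**Theorem 4.1.** *Let $\mu$ be nonnegative integer node weights and let $K,B>0$ be rational. Suppose that some node set has weight at least $K$ and capacity at most $B$. In deterministic polynomial time one can find $\mathcal N\subseteq V$ satisfying one of the following:*

*(a) $\mu(\mathcal N)\ge K/4$ and $\operatorname{cap}(\mathcal N)\le240B$;*

*(b) $\mu(\mathcal N)\ge12K$ and $\operatorname{cap}(\mathcal N)=O(B\log n)$.*

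### 4.1 A convex relaxation

Put $\varepsilon=K/(8\mu(V))$. The unknowns are a symmetric matrix $X\succeq0$ and one nonnegative vector $\mathbf g^v\in\mathbb R^n$ for each node $v$. For all $u,v\in V$ we require
$$X_{vv}\le2,\qquad \sum_v\mu_vX_{vv}\ge K,\qquad \operatorname{tr}(LX)\le5B, \tag{7}$$
$$X_{uv}^2\le X_{uu}\,g^v_u,\qquad Q(\mathbf g^v)\le4B\,(X_{vv}+\varepsilon)^2. \tag{8}$$
The vectors $\mathbf g^v$ are lifted variables in the sense of Lovász and Schrijver [8]. Up to scaling, $\mathbf g^v$ represents the potential of the unknown set, given that this potential is large at $v$.

**Lemma 4.2.** *Under the hypothesis of Theorem 4.1, a rational solution of (7)–(8) can be found in polynomial time.*

*Proof.* Let $\mathbf h\in[0,1]^n$ be the minimizer in Proposition 2.2 for the promised set. Put
$$\mathbf f=(2\mathbf h-\mathbf 1)_+,\qquad X=\mathbf f\mathbf f^T,\qquad \mathbf g^v=2f_v^2\,\mathbf h .$$
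We have $0\le f_v\le 1$ everywhere, $f_v=1$ on the promised set, and $Q(\mathbf f)\le4B$. This gives (7). Since $f_u>0$ implies $2h_u>1$, the first inequality in (8) holds. The second follows from $Q(\mathbf g^v)\le4Bf_v^4$.

All the constraints can be written as rational linear matrix inequalities. Their solution set has radius at most $2^{\mathrm{poly}}$, since $Q(\mathbf g)\ge\|\mathbf g\|^2$.

Now add $\zeta I$ to the matrix above and $2\zeta\mathbf 1$ to each $\mathbf g^v$. For a sufficiently small $\zeta=2^{-\mathrm{poly}}$, every constraint holds with slack at least $\zeta^2$. The solution set therefore contains a ball of radius $2^{-\mathrm{poly}}$, and the ellipsoid method [6] finds an exactly feasible rational point in polynomial time. ∎

For $X_{vv}\ge\varepsilon$, define the *cluster*
$$\Gamma_v=\{u:g_u^v\ge X_{vv}/4\}.$$
By (6) and (8),
$$\operatorname{cap}(\Gamma_v)\le256B. \tag{9}$$
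For nodes with positive diagonal entries write $c_{uv}=X_{uv}/\sqrt{X_{uu}X_{vv}}$. The first inequality in (8) shows that
$$c_{uv}\ge1/2\quad\Longrightarrow\quad u\in\Gamma_v. \tag{10}$$

### 4.2 Rounding

We show that some cluster contains a set whose capacity is small relative to its weight. The proof combines a Gaussian localization, in the spirit of [12], with the dyadic proof of Maz'ya's capacitary inequality [10]. Randomness is used only to prove existence.

**Lemma 4.3.** *Let $X\succeq0$, let $X_{uu}>0$ on $U\subseteq V$, and suppose that $M=\sum_{u\in U}\mu_uX_{uu}>0$. There are $v\in U$ and $T\subseteq\{u\in U:c_{uv}\ge1/2\}$ with $\mu(T)>0$ and*
$$\frac{\operatorname{cap}(T)}{\mu(T)}\le64\ln(2n)\,\frac{\operatorname{tr}(LX)}{M}.$$

*Proof.* Write $X_{uv}=a_ua_v\langle\xi_u,\xi_v\rangle$ with $a_u=\sqrt{X_{uu}}$ and unit vectors $\xi_u$. Extend the notation $c_{uv}=\langle\xi_u,\xi_v\rangle$ to all pairs of nodes. Let $\gamma$ be a standard Gaussian vector, let $t=\sqrt{2\ln(2n)}$, and put
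$$F_u=a_u\exp\big(t\langle\gamma,\xi_u\rangle-t^2\big).$$

*Energy.* We have $\mathbb E[F_uF_v]=a_ua_ve^{-t^2(1-c_{uv})}$. Hence $\mathbb EF_u^2=X_{uu}$, and
$$\mathbb E(F_u-F_v)^2=(a_u-a_v)^2+2a_ua_v\big(1-e^{-t^2(1-c_{uv})}\big)\le t^2(X_{uu}+X_{vv}-2X_{uv}).$$
It follows that $\mathbb E\,Q(F)\le t^2\operatorname{tr}(LX)$.

*Weight in one cluster.* Let $v^*\in U$ maximize $\langle\gamma,\xi_v\rangle$, with ties broken by index. Put
$$W=\{u\in U:c_{uv^*}\ge1/2\},\qquad Z=\sum_{u\in W}\mu_uF_u^2 .$$
Fix $u\in U$ and reweight the law of $\gamma$ by the density $F_u^2/X_{uu}$. Under the new law, $\gamma$ is Gaussian with mean $2t\xi_u$ and identity covariance. So $\langle\gamma,\xi_u-\xi_v\rangle$ has mean $2t(1-c_{uv})$ and variance $2(1-c_{uv})$.

If $c_{uv}<1/2$, this variable is nonpositive with probability at most $e^{-t^2(1-c_{uv})}\le1/(2n)$. By a union bound, $u\in W$ with probability at least $1/2$ under the new law. Thus $\mathbb E[F_u^2\,1_{u\in W}]\ge X_{uu}/2$, and $\mathbb EZ\ge M/2$.

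Comparing the two expectations, we can fix an outcome for which
$$0<Q(F)\le\frac{2t^2\operatorname{tr}(LX)}{M}\,Z. \tag{11}$$

*Level sets.* For $j\in\mathbb Z$ let
$$T_j=\{u\in W:F_u\ge2^j\},\qquad \phi_j=\min\{(F-2^{j-1})_+,\,2^{j-1}\}.$$
The $\phi_j$ are nonnegative nondecreasing functions of $F$, and they sum to $F$. All cross terms in $Q(\sum_j\phi_j)$ are therefore nonnegative, so $\sum_jQ(\phi_j)\le Q(F)$. By (6), $\operatorname{cap}(T_j)\le4^{1-j}Q(\phi_j)$. Hence
$$\sum_j4^j\operatorname{cap}(T_j)\le4Q(F),\qquad\text{while}\qquad \sum_j4^j\mu(T_j)\ge Z/4 .$$
Some $T_j$ of positive weight thus has $\operatorname{cap}(T_j)/\mu(T_j)\le16Q(F)/Z$. Now apply (11). ∎

*Proof of Theorem 4.1.* Solve (7)–(8) and put $H=\{v:X_{vv}\ge1/48\}$. The vector $(\sqrt{X_{vv}})_v$ has energy at most $\operatorname{tr}(LX)\le5B$, so $\operatorname{cap}(H)\le240B$ by (6). If $\mu(H)\ge K/4$, return $H$, which satisfies (a).

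Otherwise start from $\mathcal N=\emptyset$ and enlarge it while $\mu(\mathcal N)<12K$. Put
$$U=\{v\notin H\cup\mathcal N:X_{vv}\ge\varepsilon\}.$$
The nodes outside $U$ contribute to $\sum_v\mu_vX_{vv}$ at most $K/2$ from $H$, at most $K/4$ from $\mathcal N\setminus H$, and at most $K/8$ from entries below $\varepsilon$. So Lemma 4.3 applies with $M\ge K/8$.

Let $\lambda=2560B\lceil\log_2(2n)\rceil/K$. By the lemma and (10), some cluster $\Gamma_v$ contains a set $T$, disjoint from $\mathcal N$, with
$$\operatorname{cap}(T)-\lambda\mu(T)<0 .$$
The left side is submodular in $T$. We can therefore find such a set in polynomial time by minimizing over the subsets of each $\Gamma_v\setminus\mathcal N$ [6]. Add it to $\mathcal N$.

There are at most $n$ such steps. The sets added before the last one have total weight below $12K$, and hence total capacity at most $12K\lambda$. The last set may have very large weight, but its capacity is at most $256B$ by (9). Subadditivity gives (b). ∎

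## 5 Capacity-based downdating

### 5.1 Removing edges

We first treat a fixed $k$, given a bound $\Lambda\ge\mathrm{OPT}_k$.

> **Algorithm 1. Downdating by $k$ edges**
>
> **Input:** $G$, $\alpha$, $k$, $\Lambda$. Set $k'=k$ and repeat while $k'>0$:
>
> 1. Compute $\mathbf x$, $Q$, $\mu$ and the losses $\ell(\{e\})$ for the current graph.
> 2. Use the matroid greedy algorithm to find an admissible set $\mathcal E$ of $\lceil k'/2\rceil$ edges minimizing $\sum_{e\in\mathcal E}\ell(\{e\})$.
> 3. If this sum exceeds $24\Lambda$, obtain $\mathcal N$ from Theorem 4.1 with $K=k'/6$ and $B=16\Lambda$. Replace $\mathcal E$ by $\min\{k',\lceil\mu(\mathcal N)/2\rceil\}$ of the edges given by Lemma 3.1.
> 4. Remove $\mathcal E$ and decrease $k'$ by $|\mathcal E|$.

**Proposition 5.1.** *If $\Lambda\ge\mathrm{OPT}_k$, Algorithm 1 removes an admissible set of exactly $k$ edges with loss $O(\Lambda\log n)$.*

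*Proof.* By the exchange property, the edges removed so far can be completed to an admissible $k$-set using $k'$ edges of an optimal solution. In the current graph those edges have loss at most $\mathrm{OPT}_k\le\Lambda$. Proposition 3.2 therefore applies in every round. Whenever step 3 calls Theorem 4.1, the first alternative of that proposition has failed, so the hypothesis of the theorem holds.

A round that keeps the set from step 2, or obtains outcome (a), removes at least $k'/48$ edges. Its loss is $O(\Lambda)$, by subadditivity or by (5). There are at most $1+48\ln k$ such rounds.

A round with outcome (b) has $\mu(\mathcal N)\ge2k'$. It removes all the remaining $k'$ edges, with loss $O(\Lambda\log n)$. Finally, the losses of the rounds, each measured in its current graph, add up to the total loss. ∎

*Proof of Theorem 1.1.* Let $\Sigma$ be the minimum of $\sum_e\ell(\{e\})$ over admissible $k$-sets, which the matroid greedy algorithm computes. Monotonicity and subadditivity give $\Sigma/k\le\mathrm{OPT}_k\le\Sigma$.

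Run Algorithm 1 with $\Lambda=2^{-i}\Sigma$ for $0\le i\le\lceil\log_2k\rceil$. Discard any run in which the ellipsoid method finds no solution within its time bound, and keep the best remaining output $\mathcal E_k$. One of the values of $\Lambda$ lies in $[\mathrm{OPT}_k,2\mathrm{OPT}_k]$, so $\ell(\mathcal E_k)=O(\log n)\,\mathrm{OPT}_k$.

We merge these sets by the usual doubling argument. For each integer $i$, let $k_i$ be the largest $k$ with $\ell(\mathcal E_k)\le2^i$, when one exists. For increasing $i$, use the exchange property to extend the current list to length $k_i$ with edges of $\mathcal E_{k_i}$. Stop when the length is $r$. Only polynomially many values of $i$ are involved.

Given $k$, let $i$ be least with $\ell(\mathcal E_k)\le2^i$. The first $k$ edges were chosen by stage $i$, so their loss is at most $\sum_{j\le i}2^j<4\ell(\mathcal E_k)$. ∎

### 5.2 Removing nodes

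As in [2], removing a node means removing all its edges. The loss of a node set $\mathcal N$ is then $\operatorname{cap}(\mathcal N)-|\mathcal N|$.

**Corollary 5.2.** *Given $k$, one can find in deterministic polynomial time $k$ nodes whose removal has loss $O(\log n)$ times the minimum over all sets of $k$ nodes. No connectivity constraint is imposed here.*

*Proof.* Let $V_1=\{v:x_v<2\}$ and $V_2=V\setminus V_1$. We try every split of $k$ between these two parts. By monotonicity and subadditivity, it suffices to treat each part separately.

The loss of $\mathcal N$ is at least $\sum_{v\in\mathcal N}(x_v-1)$. A single node $v\in V_1$ has loss at most $Q(\mathbf e_v)-1=x_v^2-1\le3(x_v-1)$, where $\mathbf e_v$ is the indicator of $v$. Taking the smallest scores is therefore a 3-approximation on $V_1$.

On $V_2$ we have $\operatorname{cap}(\mathcal N)\ge2|\mathcal N|$, so loss and capacity agree within a factor two. The least capacity of a $j$-subset lies between the $j$th smallest singleton capacity and $j$ times that number. We can thus guess an upper bound $B$ within a factor two.

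Apply Theorem 4.1 repeatedly, with $\mu$ the indicator of the unchosen nodes of $V_2$ and $K$ the number of nodes still needed. Keep up to $K$ new nodes of $V_2$ each time. Outcome (a) occurs $O(\log n)$ times and outcome (b) at most once. ∎

## 6 Bounds on simple rules and on all algorithms

### 6.1 Removing one edge at a time

Consider three rules. Each repeatedly removes an edge, subject to admissibility, that minimizes respectively

1. the product $x_ux_v$ of the original scores;
2. the product of the recomputed scores;
3. the exact loss in the current graph.

**Theorem 6.1.** *In either version, the first $k$ edges removed by each rule have loss at most $\frac{2}{1-\alpha\rho}\mathrm{OPT}_k$. There are arbitrarily large instances with $1/(1-\alpha\rho)=\Theta(\sqrt n)$ on which all three rules lose $\Omega(\sqrt n)\,\mathrm{OPT}_k$, however ties are broken.*

*Proof.* *Upper bound.* Put $\delta=1-\alpha\rho$. Let $\mathcal E$ be optimal, with minimizer $\mathbf h$ in (2). By (1) and the inequality $x_v^2\ge\sum_{e\ni v}w_e$,
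$$Q(\mathbf h)\ge\delta\sum_vx_v^2h_v^2\ge\delta\sum_{e=\{u,v\}\in\mathcal E}w_e(h_u^2+h_v^2).$$
Since $h_u^2+h_v^2+2(1-h_u)(1-h_v)=1+(1-h_u-h_v)^2$ and $\mathbf h\in[0,1]^n$, formula (2) gives $\mathrm{OPT}_k\ge\delta\,w(\mathcal E)$.

At step $i$, the exchange property makes one of the $i$ lightest edges $e$ of $\mathcal E$ available. Scores only decrease, so each rule loses at most $2w_e$ at this step. Summing over $i$ gives a total of at most $2w(\mathcal E)\le 2\mathrm{OPT}_k/\delta$.

*The instances.* Let $R$ be the Cartesian product of two complete graphs on $q$ nodes. It has $q^2$ nodes, degree $d=2q-2$ and Laplacian spectral gap $q$. Join $R$ by a bridge to a complete graph $J$ on $d+2$ nodes. Set
$$D=d+3,\qquad\alpha=1/D,\qquad k=\binom{d+1}{2}.$$
Then $d+1\le\rho\le d+2$, so $1/\delta=\Theta(D)=\Theta(\sqrt n)$. All scores are at most $D$.

Removing the edges of $J$ outside a spanning star is admissible. Using the indicator of $J$ as a test vector in (2), we get $\mathrm{OPT}_k\le(D-1)D+D=D^2$.

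*The rules avoid $J$.* In $R$ alone all scores are $D/3$. Every entry of
$$(I-\alpha A_R)^{-1}=I+\alpha(I-\alpha A_R)^{-1}A_R$$
is therefore at most $4/3$. The bridge adds at most $1$ to one entry of the right-hand side of the Katz system on $R$. So the scores on $R$ never exceed $(D+4)/3$, and its edges always satisfy
$$\ell(\{e\})\le2w_e\le(2/9+o(1))D .$$

In $J$ alone, solving the Katz systems before and after removing one edge gives a loss of $D(D+1)/(2D+6)$. While $J$ is intact, its edges therefore satisfy
$$2w_e\ge\ell(\{e\})\ge(1/2-o(1))D .$$
The cycle rank of $R$ is of order $D^3$, so an edge of $R$ is available at each of the $k$ steps. For large $D$, no rule takes an edge of $J$, and each takes at least $k-1$ edges of $R$.

*These edges are expensive.* It suffices to bound their loss $\ell_0$ in $R$ alone, where every conductance is $w=D/9$. Let $\mathbf h$ be the minimizer in (2) and $\bar h$ its mean. If $\bar h\ge1/4$, then $\ell_0\ge Dq^2/12$ by (3).

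Otherwise put $T=\{v:h_v>1/2\}$. The spectral gap gives
$$\ell_0\ge wq\|\mathbf h-\bar h\mathbf 1\|^2\ge wq|T|/16 .$$
So $T$ spans at most $q|T|\le16\ell_0/w$ edges. By (3), at most $4\ell_0/w$ removed edges have an endpoint outside $T$. Hence $\ell_0\ge w(k-1)/20$. In both cases $\ell_0=\Omega(D^3)$, and the ratio is $\Omega(D)$. ∎

### 6.2 Hardness of approximation

We use the Small Set Expansion Hypothesis of Raghavendra and Steurer [11], in its form for simple regular graphs. For every $\eta>0$ there is $\sigma>0$ such that, given a $d$-regular graph on $n$ nodes and $s=\sigma n$, it is NP-hard to distinguish between:

- **Yes:** some set of $s$ nodes spans at least $(1-\eta)ds/2$ edges;
- **No:** every set of $s$ nodes spans at most $\eta ds/2$ edges.

**Theorem 6.2.** *Assume this hypothesis, and fix a rational $p\in(0,1)$. In either version, it is NP-hard to approximate $\mathrm{OPT}_k$ within any constant factor smaller than*
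$$\frac{2-p}{2(1-p)},$$
*even on connected regular graphs with $\alpha\rho=p$. In particular, it is NP-hard to achieve any constant factor uniformly in $\alpha$.*

*Proof.* Below, $o(\cdot)$ refers to $\eta\to0$ with $p$ fixed. We may assume $s\ge2$. Some $s$ nodes span at least $\lfloor s/2\rfloor$ edges, so a No instance has $d\ge2/(3\eta)$. We may therefore assume this inequality as well.

If the graph is disconnected, delete a non-bridge edge $\{a_i,b_i\}$ from each component and add the edges $\{b_i,a_{i+1}\}$ cyclically. The graph becomes connected and stays simple and regular. The number of edges spanned by any $s$ nodes changes by at most $s/2$. Both cases thus persist with $3\eta$ in place of $\eta$.

Set $\alpha=p/d$, $\delta=1-p$ and
$$k=\lfloor(1-3\eta)ds/2\rfloor-s=(1-o(1))\,ds/2 .$$
All scores equal $1/\delta$, and all conductances equal $w=p/(d\delta^2)$.

*Yes case.* Let $S$ be the given set. Remove $k$ edges of $G[S]$ outside a spanning forest of $G[S]$, which keeps $G$ connected. Only $o(ds)$ edges leave $S$. Taking $h=p$ on $S$ and $h=0$ elsewhere in (2) gives
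$$\mathrm{OPT}_k\le p^2s/\delta+2wk\delta^2+o(s)\le(p/\delta+o(1))\,s .$$

*No case.* Let $\mathcal E$ be any set of $k$ edges, with minimizer $\mathbf h$. By (3), $\sum_vh_v=\delta\ell(\mathcal E)\le2\delta wk\le s/\delta$. Put $\theta=\eta^{1/3}$ and $T=\{v:h_v>\theta\}$, so that $|T|\le s/(\delta\theta)$.

Average over the $s$-subsets of $T$, or enlarge $T$ if it has fewer than $s$ nodes. This shows that $T$ spans at most $3\eta ds/(\delta\theta)^2=o(ds)$ edges. Consequently
$$\mathbf h^TA\mathbf h\le o(ds)+2\theta d\sum_vh_v=o(ds).$$
Using (1), (2) and $d\|\mathbf h\|^2\ge\sum_{\{u,v\}\in\mathcal E}(h_u^2+h_v^2)$, we obtain
$$\delta^2\ell(\mathcal E)\ge\frac1d\sum_{\{u,v\}\in\mathcal E}\big[h_u^2+h_v^2+2p(1-h_u)(1-h_v)\big]-o(s).$$
Every bracket is nonnegative. All but $o(ds)$ of the edges have an endpoint, say $v$, with $h_v\le\theta$. For such an edge the bracket is at least
$$h_u^2+2p(1-h_u)-2\theta\ge p(2-p)-2\theta .$$
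Hence
$$\mathrm{OPT}_k\ge\Big(\frac{p(2-p)}{2\delta^2}-o(1)\Big)s .$$
The ratio between the two cases tends to $(2-p)/(2\delta)$. ∎

**Remark 6.3.** The guarantee in Theorem 6.1 exceeds the threshold in Theorem 6.2 by the factor $4/(2-p)<4$. Under the hypothesis, the product rule is thus optimal in the worst case up to this factor when $\alpha\rho$ is fixed. Theorem 1.1 gives the better guarantee once $1/(1-\alpha\rho)$ is much larger than $\log n$.

## 7 Conclusions and future work

We have shown that Katz downdating on simple undirected graphs can be approximated within $O(\log n)$, for every $\alpha<1/\rho$ and with one removal order for all budgets. The network can be kept connected throughout. The product rule and the exact greedy rule can lose a polynomial factor, and a uniform constant factor is ruled out under the Small Set Expansion Hypothesis.

The algorithm uses semidefinite programming and submodular minimization. Its constants are large, and we have not implemented it. A version that needs only a few sparse linear solves would be of practical interest. The gap between the superconstant lower bound and $O(\log n)$ also remains open.

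Finally, identity (2) relies on the resolvent and on the symmetry of $A$. Our results therefore do not cover directed networks or the exponential communicability used in [1].
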